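# Local Clocks in Quasi Sharp Games: Exact Rates for Prescribed Steplengths and a Linearly Convergent Uncoupled Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-player games with the quasi sharpness property, under which synchronous gradient response with geometric steplengths converges linearly. We ask what remains of this rate when players are selected at random and each can count only her own updates. First, we show that geometric steplengths then fail almost surely, even with exact gradients. Second, we determine the best rate of a prescribed nonincreasing schedule, including the constant in the exponent. After $k$ iterations it is $\exp(-(1+o(1))\log^2k/(2\log r))$ when the ratio $r$ of the extreme selection probabilities exceeds one. Under uniform selection it is $\exp(-(\frac12+o(1))\sqrt n\log n/\sqrt{\log\log n})$, where $n=k/N$. Third, we recover a linear rate with a single-step scheme in which each player tunes her steplength from her own displacement. The scheme tolerates noise of finite variance and uses no communication. When the equilibrium is unique, it needs no information about the selection probabilities.

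## 1. Introduction

Consider a game in which player $i\in[N]$ solves

$$\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E[\tilde f_i(x_i,x_{-i},\boldsymbol\xi)].$$

Let $X\triangleq\prod_iX_i$, let $F$ be the concatenated gradient map, and let $X^*$ be the set of quasi-Nash equilibria. The game is *quasi sharp* [16] if, for some $\beta>0$,

$$(x-u)^\top F(x)\ge\beta\,\mathrm{dist}(x,X^*),\qquad\forall x\in X,\ \forall u\in X^*.\tag{QS}$$

Xiao and Shanbhag [17] show that under (QS), deterministic synchronous gradient response with steplengths $\gamma^0q^k$ converges linearly. They also study a stochastic asynchronous scheme (**SAGR**), in which a randomly selected player uses the steplength $1/n$ in her own $n$th update. Its guarantees are sublinear. The first result relies on a clock shared by all players, while the second scheme is designed to work without one.

**Related work.** Geometric steplengths for sharp problems go back to Shor and Goffin [6], and were extended to weakly convex functions in [5]. For stochastic sharp minimization, a centralized restart scheme in [4] reaches accuracy $\varepsilon$ with probability $1-\pi$ using $\mathcal O(\log(1/\varepsilon)\log(\log(1/\varepsilon)/\pi))$ samples. In smooth games, dual averaging with exact gradients reaches a sharp equilibrium in finite time [10]. We assume no continuity of $F$. Steplengths indexed by local counters are standard in asynchronous schemes [1, 9, 11], where they decay polynomially.

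Our adaptive rule draws on multiplicative versions [15] of Kesten's rule [8] and on displacement-based steplengths [7, 13]. Its analysis borrows the $d\log d$ growth of potentials in parameter-free online learning [12]. Those works concern a single decision maker. In a game, (QS) constrains only the sum over players. A player's own gradient may therefore point away from equilibrium, or carry no signal for a long time.

> **Questions.** (i) What is the fastest rate under (QS) when each player's steplength is a prescribed function of her own update count? (ii) Can players who share no clock and exchange no messages converge linearly?

Table 1 summarizes the answers.

| Source | Updates | Steplengths | Samples | Rate |
|---|---|---|---|---|
| [17] | synchronous | geometric | exact | linear |
| [17], $X$ compact | local clocks | $1/n$ | finite variance | sublinear |
| Theorems 3.2, 3.5 | local clocks, $r>1$ | best prescribed | exact or bounded | $\exp\big(-\frac{(1+o(1))\log^2k}{2\log r}\big)$ |
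| Theorems 3.2, 3.5 | local clocks, $r=1$ | best prescribed | exact or bounded | $\exp\big(-\frac{(1+o(1))\sqrt n\log n}{2\sqrt{\log\log n}}\big)$ |
| Theorem 4.3 | local clocks, any $r$ | self-tuned | finite variance | linear |

*Table 1. Rates under (QS). In the fourth row, $n=k/N$.*

**Outline.** Section 2 fixes the model. Sections 3 and 4 answer questions (i) and (ii), and Section 5 concludes. Two auxiliary proofs appear in the appendix.

**Notation.** We write $\Pi_X$ for the Euclidean projection and $(t)_+\triangleq\max\{t,0\}$. Logarithms are natural unless a base is shown.

## 2. Preliminaries

*Assumption A.* (A1) Each $X_i$ is closed and convex. (A2) The map $F_i(x)$ is the gradient of $f_i(\bullet,x_{-i})$ at $x_i$, or a measurable selection of its generalized gradient. Player $i$ can draw samples with $\mathbb E[\tilde F_i(x,\boldsymbol\xi)]=F_i(x)$ and $\mathbb E\|\tilde F_i(x,\boldsymbol\xi)\|^2\le M_i^2$, where $M_i>0$. We set $M^2\triangleq\sum_iM_i^2$. (A3) The equilibrium set $X^*$ is nonempty and closed, and (QS) holds with $\beta\le M$. □

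At each iteration $k$, player $i$ is selected with probability $p_i>0$, independently of the past. She may draw one fresh sample of her own gradient at $x^k$. She observes neither $k$ nor the other players. We define $r\triangleq p_{\max}/p_{\min}$.

We use three classical facts. Let $S_j$ be a random walk whose increments have mean zero, variance $\sigma^2$, and a finite exponential moment.

- The law of the iterated logarithm (LIL) states that $\limsup_j\pm S_j/\sqrt{2\sigma^2j\log\log j}=1$ a.s. [14].
- Cramér's estimate states that $\mathbb P[S_j\ge\lambda_j\sigma\sqrt j]=e^{-(1/2+o(1))\lambda_j^2}$ when $\lambda_j\to\infty$ and $\lambda_j=o(j^{1/6})$ [14].
- Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $1/\pi$ with probability at most $\pi$.

## 3. Prescribed steplengths on local clocks

A *schedule* is a positive nonincreasing sequence $\{\gamma(n)\}_{n\ge1}$ used by all players. In her $n$th update, the selected player sets

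$$x_i^{k+1}=\Pi_{X_i}\big[x_i^k-\gamma(n)\tilde F_i(x^k,\xi^k)\big].\tag{3.1}$$

The choice $\gamma(n)=1/n$ gives **SAGR**. The optimal rate is described by

$$\big(\omega(n),\,c_*\big)\triangleq\begin{cases}\big(\log^2n,\ \ 1/(2\log r)\big),&r>1,\\[2pt]\big(\sqrt n\log n/\sqrt{\log\log n},\ \ 1/2\big),&r=1.\end{cases}$$

### 3.1. A lower bound

Let $N\ge2$. Choose two distinct players, a *slow* one with probability $p_{\min}$ and a *fast* one with probability $p_{\max}$. The slow player controls $v\in\mathbb R^2$, the fast player controls $y\in\mathbb R$, and all others have singleton strategy sets. Everyone minimizes

$$f(v,y)\triangleq\max\{\phi(v)+|y|,\ 3\phi(v)-|y|\},\tag{G}$$

where $\phi(v)\triangleq\max\{|v_1|,|v_2|\}+3\min\{|v_1|,|v_2|\}$.

The function $f$ is linear on each of finitely many closed cones. Let $F(x)$ be the gradient on any such cone containing $x=(v,y)$, and let samples be exact. Then $F$ is bounded and $x^\top F(x)=f(x)\ge\|x\|$. Hence (QS) holds with $\beta=1$ and $X^*=\{0\}$, and the origin is the only Nash equilibrium.

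The game has two properties that we need.

**(P1)** After her $n$th update, the slow player satisfies $\phi(v)\ge2\gamma(n)$. By symmetry it suffices to check this when she starts in the cone $0\le v_2\le v_1$. Her gradient is then $(1,3)$ or $(3,9)$. After the update, $\phi(v)\ge v_1-v_2\ge2\gamma(n)$.

**(P2)** The $m$th update of the fast player moves $y$ by exactly $\gamma(m)$. If $|y|<\phi(v)$, it increases $|y|$ by $\gamma(m)$.

Let $T_m\triangleq\sum_{j\ge m}\gamma(j)$ be the distance the fast player can still travel before her $m$th update. Let $n_m$ be the number of slow updates that precede this update. The next lemma says that the slow player's latest steplength can never be much larger than this remaining distance.

**Lemma 3.1.** *Suppose $T_1<\infty$. Consider a sample path of (3.1) on (G) along which both players update infinitely often and $y^k\to0$. Then, for all large $j$, we have $\gamma(n_j)\le2T_{j+1}$, and*

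$$T_{j-L}\le3L\,T_j\quad\text{for every integer }1\le L\le j-n_j.\tag{3.2}$$

*Proof.* Let $Y_m$ be the value of $|y|$ just before the $m$th fast update. Since $y^k\to0$, (P2) gives $Y_m\le T_m$ for all $m$.

Put $g\triangleq\gamma(n_j)$ and suppose $T_{j+1}<g/2$. Let $m$ be the least index with $T_m<2g$. For large $j$ the number $g$ is small, so $m\ge2$ and $n_m\ge1$.

We claim that $T_m\ge g$. If $m\le n_j$, then $T_m\ge\gamma(m)\ge g$. Otherwise $T_m=T_{m-1}-\gamma(m-1)\ge2g-g$. It follows that $T_m>2T_{j+1}$, and in particular $m\le j$.

At the $l$th fast update, for each $m\le l\le j$, property (P1) gives

$$\phi(v)\ge2\gamma(n_l)\ge2g>T_m\ge Y_l.$$

By (P2), all these updates increase $|y|$. Hence $Y_{j+1}\ge T_m-T_{j+1}>T_{j+1}$, a contradiction.

Finally, if $j-L\ge n_j$, then $T_{j-L}\le L\gamma(n_j)+T_j\le(2L+1)T_j$. □

**Theorem 3.2 (Lower bound).** *Run (3.1) on (G) with any schedule and any initial point. For every $c>c_*$, almost surely,*

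$$\mathrm{dist}(x^k,X^*)>\exp\big(-c\,\omega(p_{\min}k)\big)\quad\text{for infinitely many }k.$$

*Proof.* Suppose the claim fails on an event of positive probability. The $m$th fast update occurs at an iteration $k\sim m/p_{\max}$ and moves $y$ by $\gamma(m)$. Therefore $\gamma(m)\le e^{-(c-o(1))\omega(m)}$. Since $\log m=o(\omega(m))$, the deterministic increasing sequence $\ell(m)\triangleq\log(1/T_m)$ satisfies

$$\ell(m)\ge(c-o(1))\,\omega(m).\tag{3.3}$$

Moreover, the conclusion of Lemma 3.1 holds with positive probability. Fix $c'\in(c_*,c)$.

*Case $r>1$.* Choose $\sigma\in(1,r)$ with $2c'\log\sigma>1$. Since $n_j/j\to1/r$ a.s., (3.2) yields

$$\ell(j)\le\ell(\lceil j/\sigma\rceil)+\log(3j)$$

for all large $j$. On the other hand, $\omega(j)-\omega(\lceil j/\sigma\rceil)=(2\log\sigma+o(1))\log j$. So, for large $j$, the value of $\ell-c'\omega$ at $j$ is at most its value at $\lceil j/\sigma\rceil$. Hence $\ell-c'\omega$ is bounded above, contradicting (3.3).

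*Case $r=1$.* The number of slow updates between two fast updates is geometric, with mean $1$ and variance $2$. Thus the lag $D_j\triangleq j-n_j$ is a centered random walk whose increments have variance $2$. We proceed in three steps.

(a) Along any deterministic infinite set of indices, $D_j\ge\sqrt j$ occurs infinitely often a.s. Indeed, this event has positive probability by the central limit theorem, and the Hewitt–Savage law applies. Consequently (3.2) with $L=\lfloor\sqrt j\rfloor$ can fail for only finitely many $j$. Iterating it gives $\ell(j)=\mathcal O(\sqrt j\log j)$.

(b) Choose $\theta<1$ with $2c'\theta>1$, and let $L_j\triangleq\lfloor2\theta\sqrt{j\log\log j}\rfloor$. Call $j$ *steep* if $T_{j-L_j}>3L_jT_j$. We have

$$\omega(j)-\omega(j-L_j)=(\theta+o(1))\log j,\qquad\log(3L_j)=(\tfrac12+o(1))\log j.$$

So if $j$ is large and not steep, the value of $\ell-c'\omega$ at $j$ is at most its value at $j-L_j$.

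Suppose $[J/\log J,J]$ contains no steep index. Iterating from $J$ and then using (a) gives

$$\ell(J)-c'\omega(J)\le\mathcal O(\sqrt{J\log J})=o(\omega(J)).$$

By (3.3), this is impossible for large $J$.

(c) Choose $\theta'\in(\theta,1)$ and $\eta>0$ with $\theta'^2(1+\eta)<1$. Applying (b) with $J=\lceil\exp(s^{1+\eta})\rceil$ gives deterministic steep indices $j_s$ with

$$j_{s-1}/j_s\to0,\qquad\log\log j_s\sim(1+\eta)\log s.$$

The events $\{D_{j_s}-D_{j_{s-1}}\ge2\theta'\sqrt{j_s\log\log j_s}\}$ are independent. By Cramér's estimate, their probabilities are $s^{-\theta'^2(1+\eta)+o(1)}$, so infinitely many of them occur a.s. By the LIL, $D_{j_{s-1}}=o(\sqrt{j_s\log\log j_s})$. Hence, almost surely, $D_j\ge L_j$ for infinitely many steep $j$. This contradicts (3.2). □

**Corollary 3.3 (Geometric steplengths fail).** *Let $\gamma(n)=\gamma^0q^n$ with any $\gamma^0>0$ and $q\in(0,1)$. For all selection probabilities, the iterates of (3.1) on (G) almost surely do not converge to the equilibrium.*

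*Proof.* For this schedule, the inequality $\gamma(n_j)\le2T_{j+1}$ bounds $j-n_j$ from above. However, $\limsup_j(j-n_j)=\infty$ a.s. □

*Remark.* The game (G) is nonsmooth. The synchronous linear rate of [17] applies to it, since that proof uses only (QS) and the boundedness of $F$. We claim no lower bound for a fixed smooth game. □

### 3.2. A matching upper bound

For $0<c<c_*$ and $\gamma^0>0$, consider the schedule

$$\gamma(n)=\gamma^0\exp\big(c\,\omega(t_0)-c\,\omega(t_0+n)\big),\tag{3.4}$$

where the shift $t_0$ is large. Let $\gamma_i^k$ be the steplength that player $i$ would use if selected at iteration $k$. Put $t\triangleq t_0+k$. Set $b=1$ if $r>1$, and $b=1/2$ if $r=1$. The following lemma is proved in the appendix.

**Lemma 3.4.** *There exist $\kappa\in(0,b)$ and $C>0$ with the following property. With probability tending to one as $t_0\to\infty$, for all $k,i,j$:*

*(i) $\gamma_i^k/\gamma_j^k\le t^{b-\kappa}$;*

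*(ii) the next update of player $i$ reduces her steplength by a factor of at most $1+Ct^{-b}\log t$.*

**Theorem 3.5 (Upper bound).** *Suppose Assumption A holds and the samples are uniformly bounded. Let $0<c<c_*$ and $\pi\in(0,1)$, and fix $x^0\in X$. If $t_0$ is large enough, then with probability at least $1-\pi$, scheme (3.1) with schedule (3.4) satisfies*

$$\mathrm{dist}(x^k,X^*)\le\exp\big(-(c-o(1))\,\omega(p_{\min}k)\big).$$

*Proof.* Below, $C$ and $c_1$ denote positive constants independent of $k$ and $t_0$. We use the weighted distance that is customary for block methods [3], and compare it with a barrier:

$$Q_k\triangleq\min_{u\in X^*}\sum_i\frac{\|x_i^k-u_i\|^2}{p_i\gamma_i^k},\qquad B_k\triangleq t^{2b-\kappa}\min_i\gamma_i^k,\qquad Z_k\triangleq\frac{Q_k}{B_k}.$$

Stop at the first $k$ at which $Z_k>1$ or a bound of Lemma 3.4 fails. Before this time, with $u$ attaining the minimum,

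$$\max_i\gamma_i^k\le t^{-b}B_k,\qquad\|x^k-u\|\le t^{-b/2}B_k,\qquad\mathrm{dist}(x^k,X^*)\ge\sqrt{p_{\min}}\,t^{-b+\kappa/2}B_kZ_k.\tag{3.5}$$

Suppose player $i$ is selected and draws $g$. Nonexpansiveness of the projection and Lemma 3.4(ii) give $Z_{k+1}\le Z_k+\Delta$, where

$$\Delta\triangleq\frac{-2g^\top(x_i^k-u_i)+\gamma_i^k\|g\|^2}{p_iB_k}+Ct^{-b}\log t.$$

Write $\mathbb E_k$ for expectation given the past. By (3.5) and (QS),

$$|\Delta|\le Ct^{-b/2},\qquad\mathbb E_k[\Delta]\le-c_1t^{-b+\kappa/2}Z_k+Ct^{-b}\log t.$$

For an even integer $J$, we have $(Z+\Delta)^J\le Z^J+JZ^{J-1}\Delta+C_J(Z^{J-2}\Delta^2+\Delta^J)$. Since $Z_k\le1$, this gives

$$\mathbb E_k[Z_{k+1}^J]\le Z_k^J+t^{-b}Z_k^{J-2}\big(C_J\log t-c_1t^{\kappa/2}Z_k^2\big)+C_Jt^{-bJ/2}.$$

The middle term is positive only if $Z_k^2\le C_Jt^{-\kappa/2}\log t/c_1$. Hence, for a fixed large $J$, we have $\mathbb E_k[Z_{k+1}^J]\le Z_k^J+Ct^{-2}$.

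By optional stopping, the probability of stopping with $Z_k>1$ is at most $Z_0^J+C/t_0$. This tends to zero as $t_0\to\infty$, because $\gamma(1)\to\gamma^0$ and so $Z_0\le Ct_0^{-(2b-\kappa)}$.

If we never stop, then $\mathrm{dist}(x^k,X^*)\le B_k\le t^2\min_i\gamma_i^k$. The law of large numbers completes the proof. □

## 4. An uncoupled scheme with a linear rate

A prescribed schedule fails because a player whose steplength has become too small cannot recover. We now let her detect this from her own motion. She stores an *anchor* $a_i$, which is one of her recent strategies. The scheme has parameters $H>0$ and $\delta\in(0,1/50]$, from which we define

$$R\triangleq H/\delta,\qquad K\triangleq\delta H^2/4,\qquad\rho\triangleq2/K.$$

> **Algorithm 1 (Anchored SAGR).** Initialize $x^0\in X$, $a_i=x_i^0$, and $\gamma_i=\gamma^0>0$. When selected, player $i$ uses a private coin to choose one of two rounds.
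>
> **Gradient round** (probability $1-\rho/\delta$). Set $x_i\leftarrow\Pi_{X_i}[x_i-\gamma_i\tilde F_i(x,\xi)/M_i]$. If now $\|x_i-a_i\|>H\gamma_i$, set $a_i\leftarrow x_i$ and $\gamma_i\leftarrow2\gamma_i$.
>
> **Reset round** (probability $\rho/\delta$). Set $a_i\leftarrow x_i$. With probability $\delta$, also set $\gamma_i\leftarrow\gamma_i/2$.

The inequality $\|x_i-a_i\|\le H\gamma_i$ holds after every round.

### 4.1. A potential for one player

The steplengths of different players may drift arbitrarily far apart. The usual potential $\|x_i-u_i\|^2/\gamma_i$ then overweights a player whose steplength is too small. We replace it with a sum of Huber functions over all larger scales. For $\theta\in[1/2,1)$, let $\alpha\triangleq(1+\delta)(1-\theta/2)\in[1/2,1]$, and define

$$h(s,\gamma)\triangleq\int_0^s\min\{t/\gamma,R\}\,dt,\qquad\Psi(s,\gamma)\triangleq\alpha\sum_{j\ge0}\theta^jh(s,2^j\gamma).$$

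For a comparison point $u\in X_i$, define

$$\Phi(x,a,\gamma)\triangleq\frac{\|x-u\|^2-\|a-u\|^2}{2\gamma}+\Psi(\|a-u\|,\gamma)+K\gamma.$$

The next lemma holds for every vector $g$ and does not use (QS). Its proof is in the appendix.

**Lemma 4.1.** *Let $x,u\in X_i$ and $\|x-a\|\le H\gamma$. Write $s\triangleq\|x-u\|$, $h\triangleq h(s,\gamma)$, $\zeta\triangleq\|x-a\|^2/\gamma$, and $\Phi\triangleq\Phi(x,a,\gamma)$.*

*(i) The function $\Psi(\bullet,\gamma)-(1+\delta)h(\bullet,\gamma)$ is nonnegative and nondecreasing. Also $h\le Rs$ and $\Psi(s,\gamma)\le Rs/(1-\theta)$.*

*(ii) We have $\delta\zeta/4-3\delta h\le\Phi-\Psi(s,\gamma)-K\gamma\le\delta\zeta+2\delta h$. In particular, $\Phi\ge(1-2\delta)h+K\gamma$.*

*(iii) We have $\Phi(x,x,\gamma)\le\Phi+3\delta h-\delta\zeta/4$ and $\Phi(x,x,\gamma/2)\le\Phi(x,x,\gamma)+2h-K\gamma/2$.*

*(iv) Let $x'=\Pi_{X_i}[x-\gamma g]$. Put $\Phi'\triangleq\Phi(x',a,\gamma)$ if $\|x'-a\|\le H\gamma$, and $\Phi'\triangleq\theta\,\Phi(x',x',2\gamma)$ otherwise. Then*

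$$\Phi'\le\Phi-g^\top(x-u)+(\gamma/2+\rho h)\|g\|^2.$$

### 4.2. Linear convergence

If $X^*$ is a Cartesian product over the players, set $\chi\triangleq1$. This includes the case of a unique equilibrium. Otherwise, let $\chi$ be any upper bound on $r$. Choose

$$\delta=\frac1{50\chi},\qquad H\ge10^7\chi^3N\frac M\beta.\tag{4.1}$$

We have not optimized the constants. Note that $\rho/\delta\le1/2$.

For the analysis only, define

$$\nu_i\triangleq\frac{p_{\min}}{32Np_i},\qquad\theta_i\triangleq\frac1{1+\nu_i},\qquad\kappa_i\triangleq\log_2(1+\nu_i).$$

Let $\Phi_i(u_i)$ and $\Psi_i$ be the functions of Section 4.1 for player $i$, with $\theta=\theta_i$. Set

$$W\triangleq\min_{u\in X^*}\sum_i\frac{M_i}{p_i}\Phi_i(u_i),\qquad\Gamma\triangleq\prod_i\Big(\frac{\gamma^0}{\gamma_i}\Big)^{\kappa_i},\qquad V\triangleq\Gamma W.$$

The minimum is attained, since $\Phi_i$ is continuous and coercive in $u_i$.

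A doubling by player $i$ multiplies $\Gamma$ by $\theta_i$, which supplies the factor needed in Lemma 4.1(iv). A halving multiplies $\Gamma$ by $1+\nu_i$. Since $p_i\nu_i$ does not depend on $i$, fast players pay no more for their halvings than slow players do.

**Proposition 4.2 (Recursion).** *Under Assumption A and (4.1),*

$$\mathbb E_k[V^{k+1}]\le qV^k,\qquad q\triangleq1-\frac{\rho p_{\min}}8=1-\frac{50\chi p_{\min}}{H^2}.$$

*Proof.* Fix the current state. Let $u$ attain the minimum in $W$, and let $\bar u$ be a point of $X^*$ nearest to $x$. Write

$$d\triangleq\|x-\bar u\|,\qquad h_i\triangleq h(\|x_i-u_i\|,\gamma_i),\qquad\zeta_i\triangleq\|x_i-a_i\|^2/\gamma_i.$$

*Step 1: the drift.* We bound the new minimum by its value at $u$, and apply Lemma 4.1(iii)–(iv). Suppose player $i$ is selected.

A gradient round with $g=\tilde F_i/M_i$ gives

$$V^+/\Gamma\le W+\tfrac{M_i}{p_i}\big[-g^\top(x_i-u_i)+(\gamma_i/2+\rho h_i)\|g\|^2\big].$$

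In the case of a doubling, we used $\theta_i\Phi_j\le\Phi_j$ for $j\ne i$.

A reset without halving gives

$$V^+/\Gamma\le W+\tfrac{M_i}{p_i}\big[3\delta h_i-\delta\zeta_i/4\big].$$

A halving adds $\frac{M_i}{p_i}[2h_i-K\gamma_i/2]$ to this bound and then multiplies it by $1+\nu_i$. The quantity being multiplied is at most $W+(2+3\delta)\frac{M_i}{p_i}h_i\le4W$, by Lemma 4.1(ii).

We now average, using (QS), $\mathbb E\|g\|^2\le1$, $\gamma_i/2=\rho K\gamma_i/4$, and $\sum_ip_i\nu_i=p_{\min}/32$. This gives

$$\frac{\mathbb E[V^+]}\Gamma-W\le-\frac\beta2d+\rho\sum_iM_i\Big(6h_i-\frac{\zeta_i}4-\frac{K\gamma_i}4\Big)+\frac{\rho p_{\min}}8W.\tag{4.2}$$

*Step 2: an upper bound on $W$.* We have $1/(1-\theta_i)+2\delta\le34Np_i/p_{\min}$ and $\sum_iM_i\|x_i-\bar u_i\|\le Md$. Evaluating at $\bar u$ and using Lemma 4.1(i)–(ii), we obtain

$$W\le\sum_i\frac{M_i}{p_i}(K\gamma_i+\delta\zeta_i)+\frac{34NRM}{p_{\min}}d.\tag{4.3}$$

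*Step 3: the Huber terms.* We claim that

$$(1-2\delta)\sum_iM_ih_i\le\chi\Big(\delta\sum_iM_i\zeta_i+34NRMd\Big).\tag{4.4}$$

If $\chi\ge r$, this follows from (4.3) and the lower bound $\Phi_i\ge(1-2\delta)h_i+K\gamma_i$.

If $X^*$ is a product, the minimization separates, so $\Phi_i(u_i)\le\Phi_i(\bar u_i)$. Moreover, $s_i\triangleq\|x_i-u_i\|\ge\bar s_i\triangleq\|x_i-\bar u_i\|$. Lemma 4.1(ii) gives

$$\Psi_i(s_i,\gamma_i)-3\delta h_i\le\Psi_i(\bar s_i,\gamma_i)+2\delta h(\bar s_i,\gamma_i)+\delta\zeta_i.$$

The monotonicity in Lemma 4.1(i) then yields

$$(1-2\delta)h_i\le(1+3\delta)h(\bar s_i,\gamma_i)+\delta\zeta_i\le2R\bar s_i+\delta\zeta_i.$$

Multiplying by $M_i$ and summing proves (4.4).

*Step 4: conclusion.* Since $6/(1-2\delta)\le6.25$ and $6.25\chi\delta=1/8$, inequality (4.4) gives

$$6\sum_iM_ih_i\le\tfrac18\sum_iM_i\zeta_i+213\chi NRMd.$$

Next, $\rho R=20000\chi^2/H$, so (4.1) implies $\beta/2\ge222\chi\rho NRM$. The first two terms on the right of (4.2) therefore sum to at most

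$$-\frac\rho4\Big(34NRMd+\sum_iM_i(K\gamma_i+\delta\zeta_i)\Big)\le-\frac{\rho p_{\min}}4W,$$

where the last step is (4.3). Adding the third term of (4.2) proves the claim. □

**Theorem 4.3 (Linear rate without a common clock).** *Suppose Assumption A and (4.1) hold. Run Algorithm 1 from any $x^0\in X$ and any $\gamma^0>0$. Put $\lambda\triangleq\sqrt K\gamma^0$ and*

$$C_1\triangleq\frac{136\,NM}{\delta^{3/2}p_{\min}\min_iM_i}\Big(1+\frac{\mathrm{dist}(x^0,X^*)}\lambda\Big).$$

*(i) For every $\pi\in(0,1)$, with probability at least $1-\pi$,*

$$\mathrm{dist}(x^k,X^*)\le\lambda\,(C_1/\pi)^2q^k\quad\text{for all }k\ge0.$$

*In particular, the iterates converge to $X^*$ linearly almost surely.*

*(ii) If $X$ has finite diameter $D_X$, then $\mathbb E[\mathrm{dist}^2(x^k,X^*)]\le C_1(2D_X+\lambda)^2q^k$.*

*Proof.* Let $e_k\triangleq\mathrm{dist}(x^k,X^*)+\sqrt K\max_i\gamma_i^k$.

Since $\sqrt K\le R$, we have $h(s,\gamma)\ge\sqrt Ks-K\gamma/2$. Lemma 4.1(ii) then gives $W^k\ge\frac12\sqrt K(\min_iM_i)\,e_k$.

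Let $\kappa\triangleq\sum_i\kappa_i\le1/(32\log2)<1/2$. Since $\gamma_i^k\le e_k/\sqrt K$, we have $\Gamma^k\ge(\lambda/e_k)^\kappa$.

By (4.3), $V^0=W^0\le34NRMe_0/p_{\min}$. Combining these three bounds with $R/\sqrt K=2\delta^{-3/2}$ gives

$$(e_k/\lambda)^{1-\kappa}\le C_1V^k/V^0.\tag{4.5}$$

(i) By Proposition 4.2, $V^k/(q^kV^0)$ is a nonnegative supermartingale. Apply Ville's inequality to (4.5), and use $1\le1/(1-\kappa)\le2$.

(ii) A doubling requires $H\gamma_i<D_X$. Hence $\gamma_i^k\le\max\{\gamma^0,2D_X/H\}$, and so $e_k\le2D_X+\lambda$. It follows that $e_k^2\le(2D_X+\lambda)^2(e_k/\lambda)^{1-\kappa}$. Take expectations and use (4.5). □

*Remark.* Suppose $X^*$ is a product, as it is for (G) and for the minimax example in [17]. Then player $i$ needs only $M_i$ and a common upper bound on $NM/\beta$. She needs no knowledge of the probabilities $p_j$ or of the initial distance. With the smallest $H$ allowed by (4.1), accuracy $\varepsilon$ is reached with probability $1-\pi$ after

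$$\mathcal O\Big(\frac{N^2M^2}{p_{\min}\beta^2}\log\frac{\lambda C_1}{\varepsilon\pi}\Big)$$

iterations.

The dependence on $p_{\min}$, $M/\beta$, $\varepsilon$ and $\pi$ in the leading term is optimal, by the usual argument for noisy bisection [2]. Let the slowest player have strategy set $[0,1]$ and samples $\pm1$ with mean $\beta\,\mathrm{sgn}(x-u)$, where $\beta\le1/2$, and make the other players trivial. Any two values of $u$ produce histories with Kullback–Leibler divergence $\mathcal O(\beta^2p_{\min}k)$. Distinguishing $\lfloor1/(3\varepsilon)\rfloor$ values with error probability $\pi\le1/4$ requires divergence $\Omega(\log(1/(\varepsilon\pi)))$ for some pair. □

## 5. Concluding remarks

Under quasi sharpness, local clocks limit prescribed schedules to a stretched exponential rate when selection is uniform. Any imbalance in the selection probabilities lowers this to a quasi-polynomial rate. Both rates are exact to first order in the exponent. Letting each player double her steplength after a long displacement restores linear convergence, even under noise.

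Three points remain open. The lower bound covers only nonincreasing schedules shared by all players. We do not know whether the factor $N^2$ is necessary for uncoupled schemes. Finally, when $X^*$ is not a product, our tuning requires a bound $\chi$ on $r$, and the iteration count grows by a factor of order $\chi^5$.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 3.4

Let $m_i$ equal $t_0+1$ plus the number of updates of player $i$ before iteration $k$. Then $\log(\gamma_i^k/\gamma_j^k)=c(\omega(m_j)-\omega(m_i))$.

By the strong law of large numbers, almost surely,

$$\sup_k|m_i-t_0-p_ik|/t\to0\quad\text{as }t_0\to\infty.\tag{A.1}$$

So, with probability tending to one, $m_i\ge p_{\min}t/2$ for all $i$ and $k$. Since $\omega'(m)\le Cm^{-b}\log m$, claim (ii) follows.

Suppose $r>1$, and choose $\sigma>r$ with $2c\log\sigma<1$. By (A.1), with probability tending to one, $m_j/m_i\le\sigma$ for all $i,j,k$. Then $\gamma_i^k/\gamma_j^k\le(t+1)^{2c\log\sigma}$, which gives (i).

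Suppose $r=1$, and choose $\eta>0$ with $c(1+\eta)<1/2$. Put $m\triangleq t_0+k/N$. For $i\ne j$, the difference $m_i-m_j$ is a centered random walk whose increments have variance $2/N$. By the LIL, with probability tending to one,

$$|m_i-m_j|\le(2+\eta)\sqrt{m\log\log m}\quad\text{for all }i,j,k.$$

By (A.1), between $m_i$ and $m_j$ we have $\omega'=(1+o(1))\log m/(2\sqrt{m\log\log m})$, uniformly in $k$ as $t_0\to\infty$. Hence $\gamma_i^k/\gamma_j^k\le t^{c(1+\eta)}$, which gives (i). □

### A.2. Proof of Lemma 4.1

The statements are invariant under a common scaling of $x,a,u,\gamma$ and $X_i$. We therefore take $\gamma=1$ and write $h(t)$ and $\Psi(t)$.

We use the elementary inequalities

$$Rt-R^2/2\le h(t)\le Rt,\qquad h(t+t')\le2h(t)+2h(t'),\qquad h(t,\tfrac12)\le2h(t).$$

We also use the identity

$$\Psi(t,\gamma)=\alpha h(t,\gamma)+\theta\Psi(t,2\gamma).\tag{A.2}$$

*(i)* We have $\Psi'(t)=\alpha\sum_j\theta^j\min\{2^{-j}t,R\}$. This is at most $R/(1-\theta)$, and it equals $(1+\delta)t$ for $t\le R$. For $t>R$, it lies between $(1+\delta)R$ and $(1+\delta)t-\alpha(t-R)$. This proves (i). It also shows that $E(t)\triangleq t^2/2+\delta h(t)-\Psi(t)$ satisfies

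$$0\le E'(t)\le(t-R)_+.$$

*(ii)* Let $w\triangleq\|a-u\|$ and $z\triangleq\|x-a\|$. For every $x$, without any restriction on $z$,

$$\Phi(x,a,1)=\Psi(s)+K+\delta h(w)-\delta h(s)+E(s)-E(w).\tag{A.3}$$

If $z\le R/2$, then $\max\{s,w\}-R\le s-R/2\le h(s)/R$. Hence

$$(w-R)_+\le h(s)/R,\qquad|E(s)-E(w)|\le z\,h(s)/R.\tag{A.4}$$

For $z\le H$, the last quantity is at most $\delta h(s)$. The triangle inequality and $h(z)=z^2/2$ give

$$z^2/4-h(s)\le h(w)\le2h(s)+z^2.$$

Substituting into (A.3) proves the two-sided bound. The final claim of (ii) then follows from (i).

*(iii)* Since $\Phi(x,x,1)=\Psi(s)+K$, the first bound is the lower bound in (ii). The second follows from (A.2), because

$$\Psi(s,\tfrac12)=\alpha h(s,\tfrac12)+\theta\Psi(s)\le2h(s)+\Psi(s).$$

*(iv)* Let $s'\triangleq\|x'-u\|$ and $z'\triangleq\|x'-a\|$. By nonexpansiveness,

$$\Phi(x',a,1)-\Phi=\tfrac12(s'^2-s^2)\le-g^\top(x-u)+\tfrac12\|g\|^2.$$

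It remains to show that, when $z'>H$,

$$\theta\Phi(x',x',2)-\Phi(x',a,1)\le\rho h(s)\|g\|^2.\tag{A.5}$$

By (A.2), $\theta\Phi(x',x',2)\le\Psi(s')-\frac12h(s')+2K$. Since $w+s'\ge H$, we have $h(w)+h(s')\ge H^2/4$, that is, $K\le\delta h(w)+\delta h(s')$. Applying (A.3) at $x'$, the left side of (A.5) is at most

$$-(\tfrac12-2\delta)h(s')+E(w)-E(s').$$

If $z'\le2H$, then (A.4) applied at $x'$ gives $E(w)-E(s')\le2\delta h(s')$. The last display is then nonpositive.

If $z'>2H$, then $\|g\|\ge z'-H>\max\{H,z'/2\}$, so $z'\le2\|g\|^2/H$. Applying (A.4) at $x$ gives

$$E(w)-E(s')\le z'(w-R)_+\le\frac{2}{HR}\,h(s)\|g\|^2\le\rho h(s)\|g\|^2.$$

This proves (A.5). □
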